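\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,vlined]{algorithm2e}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cF}{\mathcal{F}}

\title{Trading Randomness for Duplication in\\ MapReduce Submodular Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The known constant-round, constant-factor MapReduce algorithms for monotone submodular maximization under a cardinality constraint $k$ use random sampling. Liu and Vondr\'ak showed that with sampling, the data need not be duplicated. We show that duplication can take the place of sampling, and we find the rate of exchange. With $D$ copies of a sufficiently large dataset, each stored on $m=k^{\Theta(1)}$ machines, a deterministic algorithm obtains a $(1-1/e-\epsilon)$-approximation in $O_\epsilon(\frac{\log k}{D}+\log\log k)$ rounds. Logarithmically many copies therefore give $O_\epsilon(\log\log k)$ rounds. Conversely, every deterministic constant-factor approximation needs $\Omega(\frac{\log k}{D\log\log k})$ rounds, however it moves elements between machines.
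\end{abstract}

\section{Introduction}

For a set function $f:2^V\to\mathbb{R}^+$, write $f(S\mid T)=f(S\cup T)-f(T)$. The function is \emph{monotone} if these marginal values are nonnegative, and \emph{submodular} if $f(e\mid T)$, for $e\notin T$, can only decrease as $T$ grows. For $f$ with both properties and $|V|=n$, we consider the problem
\[
OPT=\max_{S\subseteq V,\ |S|\le k} f(S).
\]
The greedy algorithm achieves a factor of $1-1/e$~\cite{NWF}.

When $V$ is spread over $m$ machines, a direct implementation of the greedy algorithm takes $k$ rounds of communication. Random sampling reduces this to a constant~\cite{KMVV,BENW15,MZ}. Barbosa et al.~\cite{BENW16} reach $1-1/e-\epsilon$ in $O(1/\epsilon)$ rounds using $\Theta(1/\epsilon)$ copies of the data. Liu and Vondr\'ak~\cite{LV} remove the copies, and they obtain $1/2-o(1)$ in two rounds.

Much less is known without sampling. The two-round greedy algorithm on an arbitrary partition has ratio $1/\Theta(\min\{\sqrt k,m\})$~\cite{BENW15}, and composable core-sets lose a factor $\tilde\Omega(\sqrt k)$~\cite{IMMM}. Assadi and Khanna~\cite{AK} prove multi-round lower bounds for machines that send short messages to a coordinator. Their bounds also apply to randomized protocols, and they do not cover algorithms that reshuffle the data. Whether randomness is necessary is a recurring question in submodular maximization~\cite{BF}.

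\medskip\noindent{\bf Our contribution.}
We show that deterministic algorithms face a tradeoff between rounds and duplication. An algorithm has \emph{duplication} $D$ if, on every input, at least half of the elements visit at most $D$ machines each during the whole computation.

\begin{theorem}\label{thm:upper}
Fix $\epsilon>0$ and let $km$ be sufficiently large. Suppose that $1\le D\le\log(km)$ and $n\ge\max\{m^D,(km)^5\}$. There is a deterministic $(1-1/e-\epsilon)$-approximation with duplication $D$, on $Dm+1$ machines of memory $O(n/m)$, whose number of rounds is
\[
2^{O(1/\epsilon)}\Big(\frac{\log(km)}{D}+\log\log(km)\Big).
\]
\end{theorem}

\begin{theorem}\label{thm:lower}
A deterministic $r$-round algorithm with duplication $D$ and memory $s\ge k$ per machine has approximation ratio at most
\[
16\,r\,N^{-1/(2rD)},\qquad\text{where } N=\min\Big\{k,\ \frac{n}{4rDs}\Big\}.
\]
\end{theorem}

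For fixed $\epsilon$, $m=k^{\Theta(1)}$, and $n$ and $D$ as in Theorem~\ref{thm:upper}, the deterministic round complexity thus lies between
\[
\Omega\Big(\frac{\log k}{D\log\log k}\Big)\quad\text{and}\quad O\Big(\frac{\log k}{D}+\log\log k\Big).
\]
One copy of the data requires nearly $\log k$ rounds, while $\log k$ copies allow $O(\log\log k)$ rounds.

Theorem~\ref{thm:upper} has two limitations. A large $D$ requires $m=n^{o(1)}$, and the local computation is exponential in general. For $D=1$ we also give a polynomial-time algorithm with $O_\epsilon(\log k)$ rounds in the setting of~\cite{LV}, where $m=\sqrt{n/k}$ and $s=O(\sqrt{nk}\log k)$.

Theorem~\ref{thm:lower} applies in that setting as well. Take $k=n^{1/3}$. A deterministic constant-factor approximation that shuffles the data $O(1)$ times needs $\Omega(\log n/\log\log n)$ rounds. If it may reshuffle in every round, with total memory $O(n)$, then $D=O(r)$ by Markov's inequality, and it needs $\Omega(\sqrt{\log n/\log\log n})$ rounds. So the constant-round algorithms of~\cite{BENW16,LV} have no deterministic counterpart with linear total memory. Coverage functions are easier, as we show in the Appendix.

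The outer loop of our algorithm is the thresholding scheme of~\cite{KMVV,AK,LV}. What changes is the choice of elements to send. We analyze it with a potential that adds up the values of samples of all sizes, which resembles the non-oblivious potential of Filmus and Ward~\cite{FW}. Duplication helps because this potential satisfies an analogue of Shearer's inequality~\cite{CGFS}. We prove this with a conditioning step borrowed from correlation rounding~\cite{BRS}. In the lower bound, we truncate the function so that only a few low-rank sets can interact, an idea used by Balcan and Harvey~\cite{BH}.

\medskip\noindent{\bf Open question.}
Does duplication help when $m=n^{\Omega(1)}$? In that case Theorem~\ref{thm:upper} allows only constant $D$, while Theorem~\ref{thm:lower} says nothing once $D\ge\log k$.

\subsection{The MapReduce Model}

We use synchronous rounds as in~\cite{KSV,LV}. In each round a machine holds at most $s$ elements. It may evaluate $f$ on any subset of the elements it holds, and it then sends elements and other data to other machines. (If a machine could query elements that it does not hold, it could solve the problem alone.) The output is a set of at most $k$ elements held by one machine in the last round. Local computation is unrestricted unless we say otherwise.

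Our algorithms start from an arbitrary partition of $V$ into $m$ equal parts and use one additional central machine. Each machine sends and receives $O(s)$ words per round. The lower bound allows any number of machines and any initial placement, and it does not charge for data other than elements. Logarithms are base $2$.

\section{A thresholding algorithm without sampling}

We assume that $f(\emptyset)=0$, $k\ge2$ and $\epsilon\le1/10$. For now we also assume that we know a value $v\in[OPT,2\,OPT]$. We replace $f$ by $\min\{f,v\}$, which is monotone submodular and agrees with $f$ on feasible sets.

Fix an integer $X$ with $1\le X\le 1+\epsilon k$. A \emph{bundle} is a set of at most $X$ elements. The central machine maintains a solution $G$, initially empty, and we call $G$ \emph{full} if $|G|>k-X$. There are phases $\ell=0,1,\dots,\lceil2/\epsilon\rceil$, and phase $\ell$ uses the thresholds
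\[
\lambda=(1-\epsilon)^\ell\,v/k,\qquad \mu=\lambda X.
\]
Note that $v/(10k)\le\lambda\le v/k$. The solution changes only through the procedure \textsc{ThresholdGreedy}. It scans a list of bundles, and adds a bundle $E$ to $G$ whenever $G$ is not full and $f(E\mid G)\ge(1-\epsilon)\mu$. A phase is \emph{complete} if, at its end, $G$ is full or
\begin{equation}\label{eq:complete}
OPT-f(G)\le(1+3\epsilon)k\lambda .
\end{equation}

\begin{lemma}\label{lem:ratio}
If every phase is complete, then the final solution has $f(G)\ge(1-1/e-6\epsilon)OPT$.
\end{lemma}

\begin{proof}
If $G$ never becomes full, the last phase gives $OPT-f(G)\le(1+3\epsilon)e^{-2}v\le OPT/e$.

Otherwise at least $(1-\epsilon)k/X$ bundles are added. When a bundle is added, the gap $OPT-f(G)$ is at most $\frac{1+3\epsilon}{1-\epsilon}k\lambda$. This follows from the previous phase, or from $OPT\le v$ in phase $0$. So the bundle closes at least a fraction $\frac{(1-\epsilon)^2}{1+3\epsilon}\cdot\frac Xk$ of the gap. The final gap is at most $e^{-(1-6\epsilon)}OPT\le(1/e+6\epsilon)OPT$.
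\end{proof}

\subsection{A $1-1/e-\epsilon$ approximation in $O(\log k)$ rounds}\label{sec:one}

We first show how to remove all bundles of marginal value at least $\mu$ from every machine in $O_\epsilon(1+\log(k/X))$ rounds. With $X=1$ this completes a phase. Section~\ref{sec:many} uses a larger $X$.

For $c>0$ and a set $G$, define the capped function
\[
f^c_G(S)=\min_{T\subseteq S}\big(f(T\mid G)+c\,|S\setminus T|\big).
\]
It is monotone submodular and at most $v$, and $f^c_G(e)=\min\{c,f(e\mid G)\}$. Its marginals can only decrease when $G$ grows. These standard facts are proved in Lemma~\ref{lem:cap}. We also apply the definition with bundles in the role of elements, where the value of a family of bundles is the value of its union.

A machine chooses its message with Algorithm~\ref{alg:tree}. This fills the leaves of a binary tree from left to right and is greedy at all levels of the tree at once. Algorithm~\ref{alg:flatten} repeats this exchange.

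\begin{algorithm}[h]
\DontPrintSemicolon
\caption{\textsc{TreeGreedy}$(W,g,h)$}\label{alg:tree}
\For{$j=0,\dots,2^h-1$}{
 $Q_{j,i}\leftarrow\{a_{j'}: j'<j,\ \lfloor j'/2^i\rfloor=\lfloor j/2^i\rfloor\}$ for $i=0,\dots,h$\;
 $a_j\leftarrow$ an $a\in W$ maximizing $\sum_{i=0}^h g(a\mid Q_{j,i})$ (repetitions are allowed)\;
}
\KwRet{$a_0,\dots,a_{2^h-1}$}
\end{algorithm}

\begin{algorithm}[h]
\DontPrintSemicolon
\caption{\textsc{Flatten}}\label{alg:flatten}
$h\leftarrow\lceil\log(v/\mu)\rceil$\;
\For{$2^{\lceil 8/\epsilon\rceil}(h+2)$ iterations}{
 each machine forms the family $W$ of bundles $E$ of its own elements with $f(E\mid G)\ge\mu$\;
 if $W\neq\emptyset$, it sends \textsc{TreeGreedy}$(W,f^\mu_G,h)$ to the central machine\;
 the central machine runs \textsc{ThresholdGreedy} on these bundles and broadcasts $G$\;
}
\end{algorithm}

Each message has at most $2^hX=O(k)$ elements.

For the analysis, a \emph{chain} in a set $W$ is a random family $B=(B_i)_{i\in\mathbb Z}$ of subsets of $W$ with the following property. For each $i$ we can write $B_{i+1}=B_i\cup B_i'$, where $B_i'$ has the same distribution as $B_i$ but need not be independent of it. The chain has \emph{rate} $w$ if $\E|B_i|\le w2^i$ for all $i$. The union of two independent chains is a chain, and the rates add.

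Let $g$ be monotone submodular with $g(\emptyset)=0$. Since $g(\cdot\mid T)$ is subadditive,
\begin{equation}\label{eq:double}
2^{-i}\,\E\, g(B_i\mid T)\ \text{ is nonincreasing in $i$ whenever $T$ is independent of $B$.}
\end{equation}
Our potential is
\[
\Psi_g(B)=\sum_{i\ge0}2^{-i}\,\E\,g(B_i).
\]
Suppose that $B$ has rate $1$, that $g=f^c_G$, and that $h\ge0$ is an integer with $2^h\ge v/c$. Each term is then at most $c$, and the terms with $i>h$ sum to at most $v2^{-h}\le c$. Hence
\begin{equation}\label{eq:range}
\Psi_g(B)\le(h+2)c .
\end{equation}

Write $I_g(S;T)=g(S)+g(T)-g(S\cup T)\ge0$. The next lemma bounds the overlap of two independent chains, and the bound does not depend on the number of scales.

\begin{lemma}\label{lem:overlap}
Let $A$ and $B$ be independent chains of rate $1$. Suppose that $g(e)\le\alpha$ for every $e$ that can occur in $A$, and $g(e)\le\beta$ for every $e$ that can occur in $B$. Then for each integer $b\ge0$,
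\[
\sum_{i\in\mathbb Z}2^{-i}\,\E\, I_g(A_i;B_{i+b})\le(b+2)\alpha+\beta .
\]
\end{lemma}

\begin{proof}
For $j\in\mathbb Z$ let $\sigma_j=\sum_i2^{-i}\E I_g(A_i;B_{i+j})$. This is finite, because $g$ is bounded and the two sets are both nonempty with probability at most $2^{2i+j}$. Put $y_i=2^{-i}\E g(A_i\mid B_{i+j})\in[0,\alpha]$. By~\eqref{eq:double},
\[
\sigma_{j+1}-\sigma_j=\sum_i2^{-i}\,\E\big[g(A_i\mid B_{i+j})-g(A_i\mid B_{i+j+1})\big]\le\sum_i(y_i-y_{i+1})\le\alpha .
\]
Exchanging $A$ and $B$ replaces $\sigma_j$ by $2^j\sigma_{-j}$, so the same argument gives $2\sigma_{-1}-\sigma_0\le\beta$. Since $\sigma_{-1}\ge\sigma_0-\alpha$, we get $\sigma_0\le2\alpha+\beta$. Finally, $\sigma_b\le\sigma_0+b\alpha$.
\end{proof}

The output of \textsc{TreeGreedy} defines a chain $A$ of rate $1$. Choose a uniform real number $U\in[0,2^h)$ and let
\[
A_i=\{a_j:\lfloor j/2^i\rfloor=\lfloor U/2^i\rfloor\}.
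\]
For $i<h$ the sibling dyadic interval provides $A_i'$, and for $i\ge h$ we take $A_i'=A_i$. For $i<0$, the set $A_i$ is a singleton with probability $2^i$ and is empty otherwise.

\begin{lemma}\label{lem:tree}
Let $g=f^\mu_G$ and $h$ be as in \textsc{Flatten}. Every chain $B$ of rate $1$ in $W$ satisfies $\Psi_g(B)\le\Psi_g(A)+4\mu$.
\end{lemma}

\begin{proof}
For $i\ge0$ we have $Q_{\lfloor U\rfloor,i}\subseteq A_i$. So for every $a\in W$, the greedy rule gives
\[
\sum_{i=0}^h\E g(a\mid A_i)\le2^{-h}\sum_j\sum_{i=0}^h g(a\mid Q_{j,i})\le2^{-h}\sum_j\sum_{i=0}^h g(a_j\mid Q_{j,i})=\sum_{i=0}^h2^{-i}\E g(A_i)\le\Psi_g(A).
\]
Take $B$ independent of $A$. By~\eqref{eq:double}, $2^{-i}\E g(B_i\mid A_i)\le\E\sum_{a\in B_0}g(a\mid A_i)$ for $i\ge0$. As $\E|B_0|\le1$, the terms $2^{-i}\E g(B_i\mid A_i)$ with $0\le i\le h$ sum to at most $\Psi_g(A)$. Those with $i>h$ sum to at most $\mu$. Now use $g(B_i)=g(B_i\mid A_i)+I_g(A_i;B_i)$ and Lemma~\ref{lem:overlap} with $b=0$.
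\end{proof}

\begin{lemma}\label{lem:flatten}
After \textsc{Flatten}, either $G$ is full, or $f(E\mid G)<\mu$ for every bundle $E$ of the elements of any one machine.
\end{lemma}

\begin{proof}
Suppose that $G$ does not become full, and fix a machine. At the start of an iteration, let $g=f^\mu_G$, and let $P$ be the supremum of $\Psi_g$ over chains of rate $1$ in $W$. Then $P\le(h+2)\mu$ by~\eqref{eq:range}, and $P\ge\mu$ if $W\ne\emptyset$. Let $b=\lceil8/\epsilon\rceil$ and $\theta=2^{-b}$. It suffices to show that an iteration with $W\ne\emptyset$ decreases $P$ by at least $\theta\mu$.

Let $A$ be the chain of the message sent. Let $g'$ and $W'\subseteq W$ be the function and the family after the iteration. Every bundle $a$ in the message has $g(a)=\mu$ and $g'(a)\le(1-\epsilon)\mu$.

Take any chain $B$ of rate $1$ in $W'$, independent of $A$. The chain $(B_i\cup A_{i-b})_i$ has rate $1+\theta$. If we keep it with probability $1/(1+\theta)$ and otherwise use empty sets, we get a chain of rate $1$ in $W$. Therefore
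\begin{align*}
(1+\theta)P&\ge\sum_{i\ge0}2^{-i}\,\E\big[g(A_{i-b})+g(B_i\mid A_{i-b})\big]\\
&\ge\sum_{i\ge0}2^{-i}\,\E\big[g(A_{i-b})+g'(B_i)-I_{g'}(A_{i-b};B_i)\big]\\
&\ge\theta\big(b\mu+\Psi_g(A)\big)+\Psi_{g'}(B)-\theta\big((b+2)(1-\epsilon)+1\big)\mu .
\end{align*}
The second line holds because $g'$ has smaller marginals than $g$, and the third uses Lemma~\ref{lem:overlap}. By Lemma~\ref{lem:tree}, $\Psi_g(A)\ge P-4\mu$. Hence $\Psi_{g'}(B)\le P-\theta\mu(b\epsilon-7)\le P-\theta\mu$.
\end{proof}

\noindent{\bf Remaining issues.}
One round finds $z=\max_e f(e)$, and $z\le OPT\le kz$. We run the algorithm in parallel for $v=2^jz$, $0\le j\le\lceil\log k\rceil$, and return the best solution. The bounds on rounds and message sizes hold for every guess. For $X=1$, the function $f^\mu_G$ can be evaluated in polynomial time by submodular minimization~\cite{GLS}, and Lemma~\ref{lem:flatten} makes each phase complete. After rescaling $\epsilon$, we obtain the following.

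\begin{theorem}\label{thm:one}
There is a deterministic polynomial-time $(1-1/e-\epsilon)$-approximation in $2^{O(1/\epsilon)}\log k$ rounds, in which each machine exchanges $O(k\log k)$ elements per round with the central machine.
\end{theorem}

\subsection{A $1-1/e-\epsilon$ approximation in $O(\log(km)/D+\log\log(km))$ rounds}\label{sec:many}

Larger bundles make \textsc{Flatten} faster, but they leave elements of high marginal on the machines. Each machine can lower all of its own marginals by conditioning on a cheap set, which we call its cover. The union of all the covers may be too expensive. We show that with $D$ independent partitions, a few covers already work for almost all of $V$.

Give each element a label $x(e)\in[m]^D$. The coordinate $x_1(e)$ is the machine where $e$ starts, and each machine assigns the vectors of remaining coordinates in round-robin order. Since $n\ge m^D$, no label is used more than $2n/m^D$ times. Machine $(t,u)$ stores
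\[
V_{t,u}=\{e:x_t(e)=u\},\qquad t\in[D],\ u\in[m],
\]
which has at most $2n/m$ elements. Doubling the number of copies in each round sets this up in $O(\log D)$ rounds. We use the parameters
\[
\Lambda=\log k+7,\quad b=\Big\lceil\frac{8\Lambda/D+24}{\epsilon}\Big\rceil,\quad K=16(2km)^{4/D},\quad J=\big\lceil2D\Lambda2^bK\big\rceil\Big\lceil\frac4\epsilon\ln(km)\Big\rceil,
\]
and $X=\max\{1,\lfloor\epsilon k/J\rfloor\}$.

Suppose that $G$ is not full after \textsc{Flatten}. Machine $(t,u)$ builds its \emph{cover} $R_{t,u}$ by repeatedly adding an element $e\in V_{t,u}$ with $f(e\mid G\cup R_{t,u})\ge\lambda$. By Lemma~\ref{lem:flatten}, it stops before reaching $X$ elements, and
\begin{equation}\label{eq:cover}
f(R_{t,u}\mid G)<\mu,\qquad f(e\mid G\cup R_{t,u})<\lambda\quad\text{for all }e\in V_{t,u}.
\end{equation}
Let $\nu=(1+\epsilon)\lambda$. An element $e$ \emph{survives} a set $Z$ if $f(e\mid G\cup Z)\ge\nu$. Algorithm~\ref{alg:phase} describes one phase.

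\begin{algorithm}[h]
\DontPrintSemicolon
\caption{One phase with $D$ copies.}\label{alg:phase}
run \textsc{Flatten} on the machines $(t,u)$\;
\If{$X>1$ and $G$ is not full}{
 collect the covers $R_{t,u}$ and broadcast them to the machines $(1,u)$\;
 find a union $Z$ of at most $J$ covers with at most $3n/(km)$ survivors\;
 send the survivors to the central machine\;
 run \textsc{ThresholdGreedy} on all bundles of survivors\;
}
\end{algorithm}

\begin{lemma}\label{lem:global}
Some union of at most $J$ covers has at most $n/(km)$ survivors.
\end{lemma}

\begin{proof}
Start with $Z=\emptyset$. Let $W$ be the set of survivors of the current $Z$, and suppose that $|W|>n/(km)$. We will add at most $2D\Lambda2^bK$ covers to $Z$ so that at most $(1-\epsilon/4)|W|$ elements survive. Repeating this proves the lemma. The set $W$ stays fixed during one repetition.

\emph{Cells.} For $e\in W$ and $0\le t\le D$, let the cell $C_t(e)$ consist of the elements of $W$ whose labels agree with $x(e)$ in the first $t$ coordinates. For $t\ge1$ let $\pi_t(e)=m|C_t(e)|/|C_{t-1}(e)|$, and call the cell $C_t(e)$ \emph{bad} if $\pi_t(e)>K$. Let $p_t$ be the probability of this for a uniform $e\in W$. For every $e$,
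\[
\prod_{t=1}^D\pi_t(e)=\frac{m^D|C_D(e)|}{|W|}\le2km .
\]
A cell has at most $m$ children, so $\E[1/\pi_t]\le1$. Hence the negative part of $\log\pi_t$ has expectation at most $1$. It follows that $\sum_tp_t\log K\le\log(2km)+D$, that is,
\begin{equation}\label{eq:bad}
\sum_{t=1}^Dp_t\le D/4 .
\end{equation}

\emph{Choosing the covers.} Associate a chain of rate $1$ with each cell $C$. For $i\ge0$, its $i$th set consists of the first $2^i$ terms of a sequence of independent uniform samples from $C$. For $i<0$, it consists of the first sample if $U<2^i$ and is empty otherwise, where $U$ is an independent uniform number in $[0,1)$. Let $H_t(Z)$ be the potential of the chain of $C_t(e)$ under $f^\nu_{G\cup Z}$, averaged over $e\in W$. It is nonincreasing in $Z$. Since $v/\nu\le10k$, \eqref{eq:range} gives $0\le H_t(Z)\le2\Lambda\lambda$.

While some cover decreases one of $H_0,\dots,H_{D-1}$ by more than $\lambda/(2^bK)$, add it to $Z$. This stops after at most $2D\Lambda2^bK$ additions. For the resulting $Z$, write $g=f^\nu_{G\cup Z}$ and $H_t=H_t(Z)$, and let $\bar g$ be the average of $g(e)$ over $W$.

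\emph{One coordinate.} We claim that for $1\le t\le D$,
\begin{equation}\label{eq:step}
H_t+b\,\bar g\le H_{t-1}+\lambda+(b+2)(1+\epsilon p_t)\lambda+\nu .
\end{equation}
Fix a cell $C\subseteq V_{t,u}$ of level $t$ and its parent $C'$. Let $A$ and $B$ be their respective chains, taken independent. If $C$ is not bad, put $g'=f^\nu_{G\cup Z\cup R_{t,u}}$ and $\alpha=\lambda$. If $C$ is bad, put $g'=g$ and $\alpha=\nu$. In both cases $g'(e)\le\alpha$ on $C$, by~\eqref{eq:cover} or by the cap. Since $g'(B_{i+b}\mid A_i)\le g(B_{i+b}\mid A_i)$,
\[
g(A_i)\le g(A_i\mid B_{i+b})+\big[g(B_{i+b})-g'(B_{i+b})\big]+I_{g'}(A_i;B_{i+b}).
\]
Multiply by $2^{-i}$, take expectations and sum over $i\ge-b$. Subadditivity and Lemma~\ref{lem:overlap} give
\[
\Psi_g(A)+b\,\E_{e\in C}\,g(e)\le\sum_{i\ge0}\E_{e\in C}\E\,g(e\mid B_i)+2^b\big(\Psi_g(B)-\Psi_{g'}(B)\big)+(b+2)\alpha+\nu .
\]
Now average over $C$ with weights $|C|/|W|$. The left side becomes $H_t+b\bar g$. We bound the right side term by term.
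\begin{itemize}
\item Given $C'$, the element $e$ is now a fresh uniform sample from $C'$. The expected marginals of successive samples are nonincreasing, so $\E g(e\mid B_i)\le2^{-i}\E g(B_i)$. The first term therefore contributes at most $H_{t-1}$.
\item The second term is nonnegative and vanishes on bad cells. Every other cell has weight at most $\frac Km\cdot\frac{|C'|}{|W|}$. So this term contributes at most
\[
2^b\,\frac Km\sum_{u=1}^m\big(H_{t-1}(Z)-H_{t-1}(Z\cup R_{t,u})\big)\le\lambda .
\]
\item The average of $\alpha$ is $(1+\epsilon p_t)\lambda$.
\end{itemize}
This proves~\eqref{eq:step}.

\emph{All coordinates.} Sum~\eqref{eq:step} over $t$ and divide by $Db\lambda$. Using~\eqref{eq:bad}, $H_0\le2\Lambda\lambda$ and $\nu\le2\lambda$, we get
\[
\frac{\bar g}{\lambda}\le1+\frac{2\Lambda/D+6}{b}+\frac\epsilon4\le1+\frac\epsilon2 .
\]
Every survivor of the new $Z$ lies in $W$ and has $g(e)=(1+\epsilon)\lambda$. So at most a fraction $\frac{1+\epsilon/2}{1+\epsilon}\le1-\epsilon/4$ of $W$ survives.
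\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
\emph{Finding $Z$.} This step is needed only if $X>1$, in which case $JX\le\epsilon k$. There are at most $(Dm+1)^J$ candidate unions, and each machine $(1,u)$ can evaluate all of them. It sends a list of $L=(km)^2J\lceil\ln(2Dm+2)\rceil$ of its elements, with repetitions allowed. The list is chosen so that, for every candidate, the fractions of survivors in the list and in $V_{1,u}$ differ by at most $1/(km)$. By Hoeffding's inequality, a random list fails for a given candidate with probability at most $2e^{-2L/(km)^2}<(Dm+1)^{-J}$. So a suitable list exists, and the machine finds one by exhaustive search.

The central machine picks the candidate with the fewest survivors in the lists. By Lemma~\ref{lem:global}, this candidate has at most $3n/(km)$ survivors in $V$. The whole step takes $O(1)$ rounds.

\emph{Approximation.} Suppose that the solution $G'$ at the end of a phase is not full. If $X=1$, then Lemma~\ref{lem:flatten} gives~\eqref{eq:complete}. Otherwise, split an optimal solution into the survivors $O_1$ and the rest $O_2$. Every bundle of survivors has marginal less than $\mu$ with respect to $G'$. Hence
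\[
OPT-f(G')\le f(Z\mid G)+\Big\lceil\frac{|O_1|}{X}\Big\rceil\mu+|O_2|\,\nu\le JX\lambda+(X-1)\lambda+k\nu\le(1+3\epsilon)k\lambda .
\]
Every phase is thus complete, and Lemma~\ref{lem:ratio} applies. We guess $v$ and rescale $\epsilon$ as in Section~\ref{sec:one}. Lemmas~\ref{lem:flatten} and~\ref{lem:global} hold for $\min\{f,v\}$ with any guess $v$, so the resource bounds below hold for all guesses.

\emph{Resources.} Since $X\ge\epsilon k/(2J)$, \textsc{Flatten} runs with
\[
h=O(\log(J/\epsilon))=O\Big(\frac{\log(km)}{\epsilon D}+\log\log(km)\Big).
\]
There are $O(1/\epsilon)$ phases, which gives the stated number of rounds. Over all guesses, the bundles, covers and lists amount to $O((km)^3\log^2(km))$ words per round, and the survivors to $O(n\log k/(km))$ words per phase. Both are $O(n/m)$, because $n\ge(km)^5$. Only these elements visit a machine other than their own $D$ machines. For large $km$ there are fewer than $n/2$ of them in total, so the duplication is $D$.
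\end{proof}

\section{Near-optimality of our tradeoff}

We now prove Theorem~\ref{thm:lower}. The adversary builds the function one round at a time. After seeing which elements each machine holds, it confines their remaining value to a small part of a probability space. Nested truncations let it do this without changing any earlier answer.

Set
\[
\gamma=2N^{-1/(2rD)},\qquad q=(\gamma/2)^{2r}=N^{-1/D},\qquad d_j=k\,(2/\gamma)^{2(r-j)}\quad(1\le j\le r).
\]
The claimed ratio is $8r\gamma$, so we may assume that $8r\gamma<1$. Then
\[
d_{j+1}=\gamma^2d_j/4,\qquad d_r=k,\qquad rq\,d_j\le\gamma k/2 .
\]

For each machine $i$ and round $t$, let $\xi_{i,t}\in\{0,1\}$ be an independent coin of mean $q$. Let $\cF_t$ be generated by the coins of rounds $1,\dots,t$. The coins appear only inside expectations, so the function we build is deterministic. Define
\[
w_t(e)=\prod\big\{\xi_{i,t'}/q:\ t'\le t,\ \text{machine $i$ holds $e$ for the first time in round $t'$}\big\}
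\]
and $w_t(S)=\sum_{e\in S}w_t(e)$. Then $\E w_t(e)=1$ and $\E[w_{t+1}(e)\mid\cF_t]=w_t(e)$. If machine $i$ holds $S$ in round $t$, then
\begin{equation}\label{eq:support}
w_p(S)=0\ \text{ for all $p\ge t$, outside an event $Y\in\cF_t$ with }\Pr[Y]\le rq .
\end{equation}
Here $Y$ is the event that one of $\xi_{i,1},\dots,\xi_{i,t}$ equals $1$.

For $1\le p\le r$ and $1\le j<p$, let $c_{p,j}=\gamma d_j-\sum_{l=j+1}^{p-1}d_l$. Note that
\begin{equation}\label{eq:caps}
c_{p,j}\ge\gamma d_j/2\ge2d_p/\gamma .
\end{equation}
By downward recursion on $j$, define the $\cF_j$-measurable set functions
\begin{align*}
g_{p,p}(S)&=\min\big\{d_p,\ (1-\gamma(p-1))\,w_p(S)\big\},\\
g_{p,j}(S)&=\min\big\{c_{p,j},\ \gamma w_j(S)+\E[g_{p,j+1}(S)\mid\cF_j]\big\}.
\end{align*}
Finally, let
\[
f_p=\E\,g_{p,1},\qquad F_t(S)=\min\Big\{k,\ \min_{1\le p\le t}\big((p-1)\gamma k+f_p(S)\big)\Big\}.
\]
The adversary answers the queries of round $t$ with $F_t$. This is well defined: $F_t$ depends only on where the elements are in rounds $1,\dots,t$, and these locations are determined by the earlier answers.

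\begin{lemma}\label{lem:submod}
Each difference $f_p-f_{p+1}$ is monotone, and each $F_t$ is monotone submodular.
\end{lemma}

\begin{proof}
Nonnegative combinations and truncations preserve monotone submodularity, so every $g_{p,j}$ and every $f_p$ is monotone submodular.

We use a simple observation. Let $\phi$, $\phi'$ and $\phi-\phi'$ be monotone, and suppose that $(c'-\phi')_+\le(c-\phi)_+$ everywhere. Then $\min\{c,\phi\}-\min\{c',\phi'\}$ is monotone. Indeed, the marginal of $e$ at $S$ under $\min\{c,\phi\}$ is $\min\{(c-\phi(S))_+,\ \phi(e\mid S)\}$.

We show by downward induction on $j\le p$ that $g_{p,j}-g_{p+1,j}$ is monotone and at most $d_p$. Write $g_{p,j}=\min\{c,\phi\}$ and $g_{p+1,j}=\min\{c',\phi'\}$ as in their definitions.

For $j=p$, the martingale property bounds the marginal of $e$ under $\phi'$ by $\gamma w_p(e)+(1-\gamma p)w_p(e)$, which is its marginal under $\phi$. Also $c'-\phi'\le\gamma(d_p-w_p)\le(c-\phi)_+$. So the observation applies, and the difference is at most $g_{p,p}\le d_p$.

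For $j<p$, the function $\phi-\phi'$ is monotone and at most $d_p$ by induction, while $c-c'=d_p$. Again the observation applies, and the difference is at most $d_p$.

Taking expectations at $j=1$ proves the first claim. The second follows from Lemma~\ref{lem:min}, applied to the functions $(p-1)\gamma k+f_p$ followed by the constant $k$.
\end{proof}

\begin{lemma}\label{lem:consistent}
If some machine holds $S$ in round $t$, then $F_p(S)=F_t(S)$ for all $t\le p\le r$.
\end{lemma}

\begin{proof}
Fix $t\le p<r$, and let $Y$ be as in~\eqref{eq:support}. We claim that for all $j\le p$,
\[
g_{p+1,j}(S)\ge(1-\gamma/2)\,g_{p,j}(S)-d_p\Pr[Y\mid\cF_j].
\]
For $j=p$ the right side is at most $0$, since $g_{p,p}(S)\le d_p\mathbf 1_Y$. For $j<p$, the second arguments of the two minima satisfy this inequality by induction. The first arguments satisfy it too, because $c_{p+1,j}=c_{p,j}-d_p\ge(1-\gamma/2)c_{p,j}$ by~\eqref{eq:caps}. This proves the claim.

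Taking expectations gives $f_{p+1}(S)\ge(1-\gamma/2)f_p(S)-\gamma k/2$. Hence
\[
p\gamma k+f_{p+1}(S)\ge(p-1)\gamma k+\Big(1-\frac\gamma2\Big)f_p(S)+\frac\gamma2\,k\ge\min\big\{k,\ (p-1)\gamma k+f_p(S)\big\},
\]
and so $F_{p+1}(S)=F_p(S)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
By Lemmas~\ref{lem:submod} and~\ref{lem:consistent}, the interaction is exactly the run of the algorithm on the monotone submodular function $F_r$. Its output $S$ is held by one machine in round $r$. By~\eqref{eq:support},
\[
F_r(S)\le(r-1)\gamma k+f_r(S)\le(r-1)\gamma k+(r-1)\gamma|S|+rq\,d_r\le2r\gamma k .
\]

It remains to show that $OPT\ge k/4$. All the $f_p$ vanish at $\emptyset$, so $f_p\ge f_r$ by Lemma~\ref{lem:submod}. All the caps $c_{r,j}$ are at least $d_r=k$, so $f_r\ge\E g_{r,r}$. Thus for every set $O$,
\[
F_r(O)\ge\E\min\Big\{k,\frac{w_r(O)}2\Big\}\ge\frac{\E\,w_r(O)}2-\frac{\E\,w_r(O)^2}{16k}.
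\]

At least $n/2\ge k$ elements visit at most $D$ machines. Let $O$ be a uniformly random set of $k$ of them. For two such elements $e$ and $e'$, possibly equal, $\E[w_r(e)w_r(e')]\le q^{-D}=N$. This expectation equals $1$ if no machine is visited by both. A machine sees at most $rs$ elements in total, so two distinct random members of $O$ share a machine with probability at most $2Drs/n\le1/(2N)$. Averaging over $O$,
\[
\E\,w_r(O)^2\le kN+\tfrac32k^2\le\tfrac52k^2 .
\]
Some $O$ therefore has $F_r(O)\ge k/2-5k/32\ge k/4$. The approximation ratio is at most $8r\gamma$.
\end{proof}

\appendix

\section{Appendix: Coverage functions}

The hard instances of~\cite{IMMM,AK} are coverage functions. For these, a constant number of deterministic rounds suffices once the memory is somewhat larger than $mk^2$.

\begin{theorem}
Fix $\epsilon,\delta\in(0,1/10]$. For weighted coverage functions, there is a deterministic $(1-1/e-\epsilon)$-approximation in $O(1/(\epsilon\delta))$ rounds, in which each machine exchanges $O(k^2n^\delta\log^2n/\epsilon^2)$ elements per round with the central machine.
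\end{theorem}

\begin{proof}
We use the phases of Section~2 with $X=1$, without truncating $f$. Let $\chi_S$ be the indicator vector of the points covered by $S$, with the inner product given by the point weights. Then $\|\chi_S\|^2\le v$ for feasible $S$, and $f(e\mid G)=f(e)-\langle\chi_e,\chi_G\rangle$. A machine can compute $\langle\chi_e,\chi_{e'}\rangle=f(e)+f(e')-f(\{e,e'\})$ for its own elements.

Fix a machine, and let $\eta=\epsilon\lambda/3$ and $p=\lceil(30k/\epsilon)^2\rceil$. Consider the at most $(2n+1)^p$ vectors $y$ that are sums of at most $p$ terms $\pm(\eta/v)\chi_e$, with $e$ on the machine. For every feasible $G$, one of them satisfies $|\langle\chi_e,\chi_G-y\rangle|\le\eta$ for all $e$ on the machine. This is the perceptron argument: start with $y=0$, and add a term of the right sign for any violated $e$. Each step lowers $\|\chi_G-y\|^2$ by at least $\eta^2/v$, so there are at most $v^2/\eta^2\le p$ steps.

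Let $W$ be the set of elements on the machine whose current marginal is at least $\lambda$, and put
\[
W_y=\{e\in W: f(e)-\langle\chi_e,y\rangle\ge(1-\epsilon/2)\lambda\}.
\]
The machine sends a subset of $W$ that meets every $W_y$ with $|W_y|>n^{-\delta}|W|$. The greedy hitting set has size $O(n^\delta p\log n)$. The central machine then runs \textsc{ThresholdGreedy}.

If the new $G$ is not full, take the vector $y$ that approximates it. Then $W_y$ contains no element that was sent, and it contains every element of $W$ whose marginal is still at least $\lambda$. So $W$ shrinks by a factor $n^\delta$, and the phase is complete after $O(1/\delta)$ iterations. Guessing $v$ multiplies the message size by $O(\log k)$.
\end{proof}

\section{Auxiliary Results}

Both lemmas below are standard; see~\cite{Lov}.

\begin{lemma}\label{lem:cap}
Let $f\le v$ be monotone submodular. Then $f^c_G$ is monotone submodular, $f^c_G\le v$, and $f^c_G(e)=\min\{c,f(e\mid G)\}$. If $G\subseteq G'$, then $f^c_{G'}(S\mid S')\le f^c_G(S\mid S')$ for all $S$ and $S'$.
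\end{lemma}

\begin{proof}
The expression $f(G\cup T)+c|S\setminus T|$ is jointly submodular in $(G,S,T)$. Its minimum over all $T$ is therefore jointly submodular in $(G,S)$. By monotonicity the minimum is attained with $T\subseteq S$, so it equals $f(G)+f^c_G(S)$. Hence the marginals in $S$ are nonincreasing in both $S$ and $G$. The expression is monotone in $S$ for each $T$, so the minimum is monotone as well. The remaining claims follow from the definition.
\end{proof}

\begin{lemma}\label{lem:min}
Let $\phi_1,\dots,\phi_l$ be monotone submodular, and suppose that each $\phi_p-\phi_{p+1}$ is monotone. Then $\phi=\min_p\phi_p$ is monotone submodular.
\end{lemma}

\begin{proof}
Monotonicity is clear. Let $\phi(S)=\phi_p(S)$ and $\phi(T)=\phi_{p'}(T)$, where $p\le p'$ without loss of generality. Since $\phi_p-\phi_{p'}$ is monotone and $\phi_{p'}$ is submodular,
\begin{align*}
\phi(S)+\phi(T)&=(\phi_p-\phi_{p'})(S)+\phi_{p'}(S)+\phi_{p'}(T)\\
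&\ge\phi_p(S\cap T)+\phi_{p'}(S\cup T)\ge\phi(S\cap T)+\phi(S\cup T).\qedhere
\end{align*}
\end{proof}

\end{document}
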